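# An elementary proof of the universal approximation theorem for transformer-type architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Cheng, Lin, Shen and Li that nonlinear affine-invariant feedforward layers, combined with token-distinguishing mixing layers, approximate all continuous equivariant maps in $L^p$. The original proof rests on two earlier results about the flows of control systems. We replace both by one explicit lookup table, built from three rounds of coordinate assignments. The argument covers every token dimension $d\ge2$, every permutation group and every non-affine Lipschitz nonlinearity, and it needs no extra coordinates. We also show that three conventions used implicitly in the original proof cannot be removed.

## 1 Introduction

A transformer [2] alternates between layers that mix tokens and feedforward layers that treat each token separately. Its universal approximation property (UAP) was first proved for particular attention mechanisms [3, 4]. Cheng, Lin, Shen and Li [1] then found a criterion independent of the mechanism: the mixing layers need only tell apart the tokens of finitely many samples.

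The difficulty in that criterion lies with the feedforward layers. Their nonlinearity is almost arbitrary, and they have no spare coordinate in which to store intermediate results. In [1], they are handled by importing a controllability theorem for ensembles of points [5] and an approximation result for flows [6]. This leads us to ask: *can the criterion be proved directly from the layers, without control theory?*

We show that it can. Our starting point is that the feedforward layers approximate the two instructions

$$
x_i\leftarrow x_i+\varphi(x_j),\qquad x_i\leftarrow\varphi(x_j)\qquad(i\ne j,\ \varphi\in C(\mathbb R)). \tag{1}
$$

Here an arrow denotes the map of $\mathbb R^d$ that replaces one coordinate and keeps the others. Our contributions are the following.

- We use (1) to build a bounded lookup table (Proposition 3). Applying it once before and once after the mixing layers proves [1, Theorem 1]. Beyond elementary calculus, the proof needs only the Weierstrass approximation theorem and the fact that a Lipschitz function on $\mathbb R$ is the integral of its derivative.
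- We state three conventions that the proof in [1] relies on, and show that the theorem is false without any one of them (Proposition 1).
- We read off from the proof that one neuron per feedforward layer is enough (Corollary 1). The UAP of residual networks thereby becomes a special case.

The two proofs are compared after the statement of the theorem. Appendix A credits the ideas we borrow, and Appendix B contains the whole proof.

## 2 Problem formulation

This section recalls the setting of [1]. A sample is a matrix $X=([X]_1,\dots,[X]_n)\in\mathbb R^{d\times n}$, whose columns are its tokens. It is in *general position* if no two of its tokens coincide. We write $\|\cdot\|$ for the largest absolute value of an entry. The choice of norm does not affect the results.

### 2.1 Transformer architecture

For $f:\mathbb R^d\to\mathbb R^d$, put $f^{\otimes n}(X)=(f([X]_1),\dots,f([X]_n))$. Fix a family $\mathcal G$ of token-mixing maps $\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ and a family $\mathcal H$ of feedforward maps $\mathbb R^d\to\mathbb R^d$. A *block* is a map

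$$
(\mathrm{Id}+h)^{\otimes n}\circ(\mathrm{Id}+g),\qquad g\in\mathcal G,\ h\in\mathcal H.
$$

The set $\mathcal T_{\mathcal G,\mathcal H}$ of transformers consists of all finite compositions of blocks.

### 2.2 Universal approximation under permutation equivariance

A subgroup $G\le S_n$ acts on samples by $[\pi X]_j=[X]_{\pi^{-1}(j)}$. A map $F$ is *$G$-equivariant* if $F(\pi X)=\pi F(X)$ for all $\pi\in G$ and all $X$.

**Definition 1 ($G$-UAP).** Let $1\le p<\infty$. The family $\mathcal T_{\mathcal G,\mathcal H}$ has the $G$-UAP in $L^p$ if

$$
\inf_{\hat F\in\mathcal T_{\mathcal G,\mathcal H}}\|\hat F-F\|_{L^p(K)}=0
$$

whenever $F:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ is continuous and $G$-equivariant and $K\subset\mathbb R^{d\times n}$ is compact.

## 3 Main results

The theorem has one hypothesis for each kind of layer.

**Definition 2 (Nonlinearity and affine invariance).** The family $\mathcal H$ is *nonlinear and affine-invariant* if some member is Lipschitz and not affine, and if $Wh(A\,\cdot-b)\in\mathcal H$ for all $h\in\mathcal H$, $W,A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$.

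**Definition 3 (Token distinguishability).** The family $\mathcal G$ *distinguishes tokens under $G$* if every finite set $D$ of samples in general position admits a map

$$
g=(\mathrm{Id}+g_m)\circ\cdots\circ(\mathrm{Id}+g_1),\qquad g_1,\dots,g_m\in\mathcal G,
$$

for which the tokens of $g(Z)$ and $g(Z')$ are all distinct whenever $Z,Z'\in D$ lie in different $G$-orbits. The number $m$ may depend on $D$.

We read Definition 3 with the following conventions.

- **(C1)** The map $g$ is continuous.
- **(C2)** The map $g$ is $G$-equivariant.
- **(C3)** "All distinct" means that the $2n$ tokens are pairwise distinct.

These are not spelled out in the statement in [1], but its proof uses each of them. It uses (C2) and (C3) at the start of the proof of [1, Proposition 1], and (C1) in Step 4 of the proof of [1, Theorem 1]. We impose them only on the map $g$, so other members of $\mathcal T_{\mathcal G,\mathcal H}$ need not be continuous or equivariant.

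**Theorem 1 ([1, Theorem 1]).** *Let $d\ge2$, $G\le S_n$ and $0\in\mathcal G$. If $\mathcal H$ is nonlinear and affine-invariant and $\mathcal G$ distinguishes tokens under $G$, then $\mathcal T_{\mathcal G,\mathcal H}$ has the $G$-UAP in $L^p$ for every $1\le p<\infty$.*

No proof can dispense with the conventions, as we show in Appendix C.

**Proposition 1.** *Theorem 1 becomes false if (C1) is dropped, if (C2) is dropped, or if (C3) is weakened to say only that $g(Z)$ and $g(Z')$ have no common token.*

The idea behind our proof of Theorem 1 is as follows. A layer that reads $x_j$ and adds to a different coordinate $x_i$ leaves its own input unchanged. Composing such layers therefore adds their outputs exactly, which yields the first instruction in (1). Magnifying the nonlinearity at a point of nonzero derivative erases a coordinate, which yields the second.

Given a grid of disjoint boxes, the first instruction slides the boxes along the last axis until their last coordinates no longer overlap. The last coordinate then identifies the box. This frees the other coordinates, and the second instruction can write down the desired output. Points are degenerate boxes, so the same construction both quantizes inputs and memorizes outputs.

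Like [1], we follow the order "quantize, mix, memorize" of [3]. The simplification lies in how these stages are carried out.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Memorize | Ensemble controllability [5, Theorem 2.6], proved with Fourier transforms | Lookup table |
| Quantize | Approximation of increasing coordinatewise maps, from the proof of [6, Proposition 4.11] together with [5] | The same lookup table |
| Pass from flows to layers | Needed, since [5, 6] work in continuous time | No flows occur |
| Treat samples with repeated tokens | A separate case of the interpolation statement | Covered by the bound on the table |
| Estimate the error | Four parameters and three regions | One grid parameter, two regions and a uniform limit |

## 4 Applications to restricted architectures

The proof uses only a small part of each family, so it gives somewhat more than Theorem 1.

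**Corollary 1.** *Theorem 1 remains true if, in place of Definition 2, we only assume that $\mathcal H$ contains the maps*

$$
x\mapsto c\,\sigma(ax_j+b)\,e_i\qquad(a,b,c\in\mathbb R,\ 1\le i,j\le d)
$$

*for one non-affine Lipschitz function $\sigma:\mathbb R\to\mathbb R$. Definition 3 is needed only for samples with no zero token. If a single $m$ serves for all $D$, then $m$ mixing layers suffice.*

The last two assertions fit the kernel-based attention of [1, Corollary 1], where distinguishability is checked with one layer and for nonzero tokens.

For $n=1$ and $\mathcal G=\{0\}$, Definition 3 holds with $g=\mathrm{Id}$. Hence residual networks on $\mathbb R^d$, $d\ge2$, with one neuron per layer and any non-affine Lipschitz activation, have the UAP in $L^p$. This recovers the UAP of discrete residual networks from [5].

## 5 Conclusion

The criterion of [1] follows from two coordinate instructions and one lookup table used twice. Our argument has limits. It gives no bound on the depth for a general nonlinearity, and it does not recover the exact interpolation by flows proved in [5]. It also leaves unchanged the separate task of checking Definition 3 for a given attention mechanism, which is the purpose of [1, Theorem 2].

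## References

[1] J. Cheng, T. Lin, Z. Shen, Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. NeurIPS 2025. arXiv:2506.23551.

[2] A. Vaswani et al. Attention is all you need. NeurIPS 2017.

[3] C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? ICLR 2020. arXiv:1912.10077.

[4] T. Kajitsuka, I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? ICLR 2024. arXiv:2307.14023.

[5] J. Cheng, Q. Li, T. Lin, Z. Shen. Interpolation, approximation, and controllability of deep neural networks. SIAM J. Control Optim. 63 (2025). arXiv:2309.06015.

[6] Q. Li, T. Lin, Z. Shen. Deep learning via dynamical systems: an approximation perspective. J. Eur. Math. Soc. 25 (2023).

[7] Y. Cai, Y. Duan. Achieving universal approximation and universal interpolation via nonlinearity of control families. arXiv:2510.03676.

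[8] H. Lin, S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. NeurIPS 2018.

[9] Q. Zhou, X. Zhou, X.-S. Yang. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597.

[10] S. Park, C. Yun, J. Lee, J. Shin. Minimum width for universal approximation. ICLR 2021. arXiv:2006.08859.

[11] N. Kim, C. Min, S. Park. Minimum width for universal approximation using ReLU networks on compact domain. ICLR 2024. arXiv:2309.10402.

[12] J. Shin, N. Kim, G. Hwang, S. Park. Minimum width for universal approximation using squashable activation functions. arXiv:2504.07371.

[13] P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT 2020.

[14] L. Dinh, D. Krueger, Y. Bengio. NICE: non-linear independent components estimation. arXiv:1410.8516.

[15] G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv preprint, 2023.

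[16] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks 6 (1993), 861–867.

## A Detailed related works

**Approximation by transformers.** The scheme of quantization, contextual mapping and memorization is due to Yun et al. [3] and is also used in [4]. Theorem 1 and its hypotheses are due to [1]. From there we also keep the use of a grid with small gaps, and the observation that few cells have repeated tokens. We know of no other proof of the theorem in this generality.

**Approximation by residual networks.** General affine-invariant families are studied through their flows in [5, 6, 7]. Networks with one neuron per layer are treated in [8] for ReLU, and in [9] for ReLU-like activations with arbitrary input and output dimensions.

**Narrow networks.** The closest relative of our lookup table is the coding scheme of Park et al. [10], which stores the address of a cell in one scalar. Kim, Min and Park [11] implement that scheme for ReLU without a spare coordinate, and they control the exceptional set by a decoder with bounded range. The paper [12] extends it to squashable activations. We borrow both the scalar address and the bounded range.

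Treating coordinates as registers, and magnifying an activation to obtain a linear map, are devices of Kidger and Lyons [13]. The second also appears in [7]. The first instruction in (1) is an additive coupling layer [14], and coupling layers are built from narrow networks in [15]. Lemma 1 below is a special case of the theorem of Leshno et al. [16], and we include the classical proof.

What we add is the short program in Proposition 3, valid for any non-affine Lipschitz nonlinearity, and the observation that it replaces every result imported in the proof of [1, Theorem 1].

## B Proof of Theorem 1

We first extract a scalar activation. Let $h\in\mathcal H$ be Lipschitz and not affine. A map that is affine on every line is affine. So there are a component $h_r$ and vectors $\xi,\eta\in\mathbb R^d$ for which the Lipschitz function $\sigma(t)=h_r(\xi+t\eta)$ is not affine. With $W=c\,e_ie_r^\top$ and $A=a\,\eta e_j^\top$ we have

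$$
Wh(Ax+\xi+b\eta)=c\,\sigma(ax_j+b)\,e_i .
$$

Hence $\mathrm{Id}+\mathcal H$ contains all the layers

$$
x_i\leftarrow x_i+c\,\sigma(ax_j+b)\qquad(a,b,c\in\mathbb R,\ 1\le i,j\le d). \tag{2}
$$

Let $\mathcal R$ be the set of finite compositions of the layers (2), and let $\overline{\mathcal R}$ be its closure in $C(\mathbb R^d,\mathbb R^d)$. In this appendix, limits and closures of functions refer to uniform convergence on compact sets.

For continuous maps, $f_k\to f$ and $u_k\to u$ imply $f_k\circ u_k\to f\circ u$. Indeed, the $u_k$ send a given compact set into one closed ball, on which $f_k\to f$ uniformly and $f$ is uniformly continuous. In particular, $\overline{\mathcal R}$ is closed under composition.

**Lemma 1 ([16]).** *The functions $t\mapsto\sigma(at+b)$, $a,b\in\mathbb R$, span a dense subspace of $C(\mathbb R)$.*

*Proof.* Their closed span $V$ is invariant under affine substitutions of $t$. It contains every mollification $\tau=\sigma*\rho$ with $\rho\in C_c^\infty(\mathbb R)$, as a limit of Riemann sums. Since mollifications approximate $\sigma$, some $\tau$ is not affine. This $\tau$ is Lipschitz, so it is not a polynomial.

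Taking limits of difference quotients in $a$ repeatedly shows that $t\mapsto t^k\tau^{(k)}(at+b)$ lies in $V$ for all $k\ge0$ and all $a,b$. Put $a=0$ and choose $b$ with $\tau^{(k)}(b)\ne0$. Then $t^k\in V$, and the Weierstrass theorem gives $V=C(\mathbb R)$. ∎

**Proposition 2 (Coordinate instructions).** *Both maps in (1) belong to $\overline{\mathcal R}$.*

*Proof.* For $i\ne j$, the layers (2) leave $x_j$ unchanged. Composing them gives exactly

$$
x_i\leftarrow x_i+\sum_l c_l\,\sigma(a_lx_j+b_l).
$$

By Lemma 1, the first map in (1) is a limit of such maps.

Since $\sigma$ is Lipschitz and not constant, it has a derivative $\lambda=\sigma'(b)\ne0$ at some point $b$. Two layers (2) with $j=i$, the second having $a=0$, give

$$
x_i\leftarrow x_i-\frac k\lambda\,\sigma\Big(\frac{x_i}{k}+b\Big)+\frac k\lambda\,\sigma(b).
$$

As $k\to\infty$, the right side tends to $0$ uniformly for bounded $x_i$. Thus $x_i\leftarrow0$ belongs to $\overline{\mathcal R}$. Following it by the first map in (1) gives the second. ∎

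**Proposition 3 (Lookup table).** *Let $I_0,\dots,I_{q-1}$ be disjoint compact intervals, possibly single points. Let $B_1,\dots,B_N$ be distinct boxes of the form $I_{k_1}\times\dots\times I_{k_d}$, and let $y_1,\dots,y_N\in[-M,M]^d$ have distinct first coordinates. Then some $f\in\overline{\mathcal R}$ equals $y_s$ on $B_s$ for every $s$ and maps all of $\mathbb R^d$ into $[-M,M]^d$.*

*Proof.* Constants prescribed on finitely many disjoint compact intervals extend to a continuous function on $\mathbb R$ with the same bound: take it linear in the gaps and constant on the two outer rays. We obtain the functions $\varphi,\alpha,\beta_j$ below in this way.

Let $\varphi=k$ on $I_k$, and let $L$ exceed the diameter of $\bigcup_kI_k$. Define $f$ by running, in order,

$$
\begin{aligned}
&\text{(i)} && x_d\leftarrow x_d+Lq^{j-1}\varphi(x_j) && (j=1,\dots,d-1),\\
&\text{(ii)} && x_1\leftarrow\alpha(x_d),\\
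&\text{(iii)} && x_j\leftarrow\beta_j(x_1) && (j=2,\dots,d).
\end{aligned}
$$

Since $d\ge2$, each instruction has the form (1), so $f\in\overline{\mathcal R}$. It remains to choose $\alpha$ and $\beta_j$.

For an input in $B_s=I_{k_1}\times\dots\times I_{k_d}$, the last coordinate after (i) lies in the interval

$$
J_s=I_{k_d}+L\,(k_1+k_2q+\dots+k_{d-1}q^{d-2}).
$$

These intervals are disjoint. If two boxes differ in $(k_1,\dots,k_{d-1})$, their shifts differ by at least $L$, by uniqueness of base-$q$ expansions. Otherwise the shifts agree and the two intervals $I_{k_d}$ are disjoint.

We may therefore prescribe $\alpha=(y_s)_1$ on $J_s$. The numbers $(y_s)_1$ are distinct, so we may also prescribe $\beta_j((y_s)_1)=(y_s)_j$. Then $f=y_s$ on $B_s$. For an arbitrary input, every output coordinate is a value of $\alpha$ or of some $\beta_j$, and so lies in $[-M,M]$. ∎

**Proof of Theorem 1.** Let $F$ be continuous and $G$-equivariant. By enlarging $K$, we may assume $K=[-R,R]^{d\times n}$ with $R>0$. Let $\omega$ be the modulus of continuity of $F$ on $K$, and put $M=1+\max_K\|F\|$. Fix an integer $q>n$.

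**Step 1: Quantize.** Choose $q$ disjoint closed intervals of length $2R/(q+1)$ in $[-R,R]$. Their products form $q^d$ boxes in $\mathbb R^d$. Call $X\in K$ *good* if its tokens lie in $n$ different boxes.

For $X$ uniformly distributed in $K$, a given entry misses all the intervals with probability $1/(q+1)$. Two given tokens share a box with probability $q^d(q+1)^{-2d}\le1/q$. So the samples that are not good occupy at most a fraction $(dn+n^2)/q$ of $K$.

Pick a point $z_B$ in each box $B$, with distinct first coordinates. Proposition 3 gives $u\in\overline{\mathcal R}$ with $u=z_B$ on $B$. Let $D\subset K$ be the finite set of all $n$-tuples of distinct points $z_B$. Then

$$
u^{\otimes n}(X)\in D\quad\text{and}\quad\|u^{\otimes n}(X)-X\|\le 2R/q\qquad\text{for good }X. \tag{3}
$$

**Step 2: Mix.** Let $g$ be given by Definition 3 for $D$. There are more than $n$ points $z_B$, so $D$ meets at least two orbits. By (C3), each $g(Z)$ with $Z\in D$ therefore has distinct tokens. We claim that, for $Z,Z'\in D$,

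$$
[g(Z)]_i=[g(Z')]_j\quad\Longrightarrow\quad[F(Z)]_i=[F(Z')]_j. \tag{4}
$$

A common token forces $Z'=\pi Z$ for some $\pi\in G$. Put $l=\pi^{-1}(j)$. Equivariance gives $[g(Z')]_j=[g(Z)]_l$ and $[F(Z')]_j=[F(Z)]_l$. As the tokens of $g(Z)$ are distinct, the first identity gives $l=i$. The second then proves (4).

**Step 3: Memorize.** By (4), the rule $[g(Z)]_i\mapsto[F(Z)]_i$, for $Z\in D$ and $1\le i\le n$, defines a function on a finite set $S\subset\mathbb R^d$. Move its values by at most $1/q$ so that different points of $S$ receive different first coordinates. The values stay in $[-M,M]^d$.

Each point of $S$ is a box for the one-point intervals $\{t\}$, where $t$ ranges over the numbers occurring as coordinates in $S$. Proposition 3 therefore gives $v\in\overline{\mathcal R}$ with

$$
\|v\|\le M\ \text{ on }\mathbb R^d,\qquad\|v^{\otimes n}(g(Z))-F(Z)\|\le1/q\ \text{ for }Z\in D. \tag{5}
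$$

**Step 4: Estimate the error.** Put $F_q=v^{\otimes n}\circ g\circ u^{\otimes n}$. By (3) and (5), the error $\|F_q(X)-F(X)\|$ is at most $1/q+\omega(2R/q)$ for good $X$, and at most $2M$ for all $X\in K$. Hence

$$
\frac1{|K|}\int_K\|F_q-F\|^p\le\Big(\frac1q+\omega\Big(\frac{2R}q\Big)\Big)^p+(2M)^p\,\frac{dn+n^2}{q}\longrightarrow0\qquad(q\to\infty).
$$

Finally, for fixed $q$, take $u_k,v_k\in\mathcal R$ with $u_k\to u$ and $v_k\to v$. Both $\mathcal G$ and $\mathcal H$ contain $0$, so a single layer of either kind is a block. Thus $v_k^{\otimes n}\circ g\circ u_k^{\otimes n}\in\mathcal T_{\mathcal G,\mathcal H}$. Since $g$ is continuous, these transformers converge to $F_q$ uniformly on $K$. This proves the theorem. ∎

## C Proofs of the remaining statements

### C.1 Proof of Corollary 1

After (2), Appendix B uses no feedforward layers other than those in (2), which include the identity ($c=0$). It applies Definition 3 only to the set $D$ of Step 1, and the points $z_B$ can be chosen nonzero. The only nonzero mixing layers in the final transformer are among the $m$ factors of $g$. ∎

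### C.2 Proof of Proposition 1

Take $n=2$, $K=[0,1]^{d\times2}$ and $\mathcal H=\{W\tanh(A\,\cdot-b)\}$, with $\tanh$ applied coordinatewise. The target is the $S_2$-equivariant map $F(x,y)=(y,x)$. Consider three closed subspaces of $L^p(K;\mathbb R^{d\times2})$, each defined by a condition holding almost everywhere:

- $V_0$, the maps whose first output token depends only on $x$;
- $V_1$, the maps unchanged by swapping $x$ and $y$;
- $V_2$, the maps whose two output tokens are equal.

None contains $F$, so $F$ has positive distance from their union. In each example below, every transformer lies in that union.

**Without (C1).** Let $G$ be trivial, and let $\mathcal G$ consist of all maps that vanish outside a finite set. One layer can send the samples of $D$ anywhere, so Definition 3 holds with (C2) and (C3).

The Jacobian of $x\mapsto x+W\tanh(Ax-b)$ tends to the identity along any ray whose direction is orthogonal to no nonzero row of $A$. Its determinant is thus a nonzero real-analytic function, and vanishes only on a null set. So each token-wise layer is a local diffeomorphism off a null set, and pulls null sets back to null sets. By induction on depth, every transformer agrees almost everywhere with the map obtained by deleting its mixing layers. It therefore lies in $V_0$.

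**Without (C2).** Let $G=S_2$, and let $\mathrm{Id}+\mathcal G$ consist of the identity and all continuous $g$ with $g(x,y)=g(y,x)$. Such a $g$ can take arbitrary prescribed values on finitely many orbits: interpolate continuously, then average over the swap. So Definition 3 holds with (C1) and (C3).

A transformer with no nonzero mixing layer lies in $V_0$. In any other transformer, the layers before the first nonzero mixing layer commute with the swap, and that layer is invariant under it. The transformer then lies in $V_1$.

**With (C3) weakened.** Let $G$ be trivial, and let $\mathrm{Id}+\mathcal G$ consist of the identity and all maps $X\mapsto(\psi(X),\psi(X))$ with $\psi$ continuous. If $\psi$ is injective on $D$, the images of different samples have no common token. Conventions (C1) and (C2) also hold.

A transformer with no nonzero mixing layer lies in $V_0$. In any other transformer, the two tokens are equal after the last nonzero mixing layer and remain equal. The transformer then lies in $V_2$. ∎
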